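\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}
\title{Rule Enforcing Through Ordering with Arrivals, Deadlines and Donations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An authority that can prosecute only $k$ offenders per round may still collect
many fines if it announces the order of prosecution. Sychrovsky, Desai and Loebl
model this by a game of $w$ rounds in which $x$ offenders arrive per round, each
forgets to act with probability $p$, and offences expire after $T$ rounds. For
$0<p<1$ they solve the case without arrivals and partial payments, and leave the
general game open. We extend their theorem in two ways. If offenders see the
entry dates of those in front of them, we construct a threshold equilibrium,
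unique barring ties, whenever partial payments are excluded or all entering
groups are large. With the original observations, we determine the revenue per
round of every equilibrium up to $O(\sqrt k+k/w)$. When partial payments are
allowed, this requires $px$ to lie outside a narrow window around $k$ and, below
the window, an initial queue of size at most $x$. Below the window offenders pay
the whole fine. Above it about $\min\{x,kp^{-T}\}$ of them per round try to pay,
but only a single unit. We also show that the thresholds of the original special
case have order $kp^{-w}$, where the known lower bound was linear in $w$.
\end{abstract}

\section{Introduction}

A small office cannot prosecute a large crowd of minor offenders, and a crowd
that knows this has little reason to pay its fines. Sychrovsky, Desai and
Loebl~\cite{SDL} proposed to keep the offenders in a public queue. Everyone may
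donate towards his fine $F$, the queue is periodically sorted by average
donation, and those at its head are prosecuted at a cost $Q>F$. They call the
resulting game \emph{Queue}.

Their main theorem~\cite[Theorem~3]{SDL} identifies the equilibrium of a special
case, \emph{$w$-Fines}, in which nobody arrives, all offences expire together,
and the fine cannot be paid in parts. They pose the analytic solution of Queue as
an open question and study it numerically. In this paper we restore the three
missing features.

\subsection{Main Contribution}

Throughout, $0<p<1$, and $x_0$ is the initial size of the queue.

Our first result is exact. Suppose that offenders who have paid nothing see the
entry dates of such offenders in front of them. If $F=1$, or if $x$ and $x_0$ are
large enough, Queue has a threshold equilibrium, which is unique unless there are
ties (Theorem~\ref{thm:exact}). In $w$-Fines the dates carry no information, so
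this contains the theorem of~\cite{SDL}. For $w$-Fines we also locate the
thresholds up to a relative error $O(k^{-1/2})$, uniformly in $w$, and show that
they have order $kp^{-w}$ for every $k$ (Theorem~\ref{thm:growth}). This replaces
the linear bound of~\cite[Lemma~3]{SDL}, whose strengthening is listed there as
future work.

Our second result keeps the original observations. For fixed $F,Q,T,p$, the
revenue per round of \emph{every} equilibrium is, up to $O(\sqrt k+k/w)$,
\[
\begin{cases}
Fx+(Q-F)px & \text{if } x<k/p,\\
x+(Q-1)k & \text{if } k/p\le x\le kp^{-T},\\
kp^{-T}+(Q-1)k & \text{if } x>kp^{-T}
\end{cases}
\]
(Theorem~\ref{thm:main}). For $F=1$ there is no further condition. For $F\ge2$ we
exclude a window $|px-k|=O(\sqrt{k\ln(2kw)})$ and assume $x_0\le x$ in the first
line. The formula jumps at $x=k/p$ when $F\ge 2$: once the forgetful newcomers
alone exhaust the capacity, a donation of one unit protects an offender almost as
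well as the whole fine.

Finally, no mechanism with the same capacity and penalty collects more than
$Qkp^{-T}$ per round. For large $k$ and $w$ and sufficiently many arrivals, a
randomized queue without donations approaches this bound
(Theorem~\ref{thm:opt}).

\subsection{Related Work}

Queue was introduced in~\cite{SDL0} and analysed in~\cite{SDL}, from which we
take critical positions and the induction along the queue. Deterrence by a public
priority order appears in Kleiman and Kilmer~\cite{KK}, and is related to
divide-and-conquer incentives~\cite{Segal,Winter}. The closest work in economics
is that of Chassang, Del Carpio and Kapon~\cite{CDK,KDC} on prioritized tax
collection with limited capacity, where some agents are unable to pay. The
one-round multiplier $1/p$, and the idea of bounding arbitrary mechanisms through
the capacity spent on such agents, should be credited to them. To our knowledge
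their results do not cover ranking by partial payments or overlapping groups with
deadlines. The lottery in Theorem~\ref{thm:opt} uses the known principle of
enforcing just intensely enough to deter~\cite{LS,EPT}. The proof of
Lemma~\ref{lem:full} adapts the lowest-bid argument familiar from all-pay
auctions~\cite{BKV}.

\section{Problem Definition}

We recall the model of~\cite{SDL}. Its parameters are integers $F,T,k,w,x_0\ge1$
and $x\ge0$, a real number $Q>F$, and $p\in(0,1)$.

\subsection{One Round}

An agent $a$ has a position $n_a$ in the queue, a number $t_a$ of rounds played,
and a total payment $m_a$. He enters with $t_a=m_a=0$. A round has three phases.
\begin{enumerate}
\item Each agent \emph{forgets} with probability $p$ and pays nothing. Otherwise
he is \emph{alert} and pays an amount in $\{0,\dots,F\}$ of his choice.
\item The values $m_a,t_a$ are updated, and the queue is stably sorted by
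increasing $m_a/t_a$.
\item Agents with $m_a\ge F$ leave. The first $k$ of the others, or all of them
if there are fewer, are \emph{prosecuted}: they pay a further $Q$ and leave. Then
agents with $t_a=T$ leave.
\end{enumerate}

\subsection{Queue}

Queue lasts $w$ rounds. Just before round $c$, \emph{cohort} $c$ joins the end of
the queue. Its members are the \emph{newcomers} of that round. The first cohort
has $x_0$ members and every other has $x$. We write $(c,j)$ for the $j$th member
of cohort $c$, and order agents lexicographically by \emph{seniority}, smaller
pairs being senior. An agent is \emph{unpaid} while $m_a=0$. His \emph{cost} is
everything he pays, and the \emph{revenue} $R$ is the expected total cost divided
by $w$. The game $w$-Fines is the case $F=1$, $x=0$, $T=w$.

The \emph{standard observation} of $a$ is $(n_a,t_a,m_a)$. With \emph{dated
observations}, an unpaid agent also sees how many unpaid agents of each cohort
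stand in front of him. Each agent $(c,j)$ has his own strategy, a privately
randomized map from observations to payments. This includes the round-by-round
randomization of~\cite{SDL}, since no observation occurs twice in a play.
Equilibrium means Nash equilibrium; one exists because the game is finite.

We draw all strategies and all forgetting coins independently in advance,
including coins for rounds after an agent has left. Plays under different
profiles are compared on the same draw. As in~\cite{SDL}, put
\[
\alpha(p,n,k)=\P[\Bin(n-1,p)<k].
\]
For $Z\sim\Bin(n,q)$ and $t\ge0$ we use the Hoeffding and Chernoff
bounds~\cite{Hoeffding}
\[
\P[Z\ge nq+t]\le e^{-2t^2/n},\qquad \P[Z\le nq-t]\le e^{-t^2/(2nq)}.
\]

\subsection{Avalanche Effect and Division Problem}

The \emph{avalanche effect} of~\cite{SDL} has two forms: revenue increases as
$p\to0$, or it increases with $x$. The \emph{Division problem} asks how often to
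sort the queue, and into how many equal groups to split it, when the capacity and
the inflow per $T$ rounds are given.

\section{Analytic Solution}

We first determine how much an agent pays if he pays at all. We then give the
exact equilibrium and the closed form. Sections~\ref{sec:don}
and~\ref{sec:closed} apply to standard observations, and remain valid if these
are supplemented by any information about past payments.

\subsection{Donations}\label{sec:don}

Unpaid agents have average payment zero, newcomers join at the end, and the sort
is stable. Hence \emph{after every sorting the unpaid agents precede all others
and stand in order of seniority}.

\begin{lemma}\label{lem:token}
If $F=1$, put $\eta=0$. If $F\ge2$, suppose that each round in which $a$ can play
has at least $X\ge1$ newcomers, and put $\eta=T\alpha(p,X,k)$.
\begin{enumerate}
\item[(i)] Fix any strategies and a round $\tau$. Given the history before $\tau$
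and the choice and coin of $a$ in $\tau$, the probability that $a$ is prosecuted
from then on, having made a positive payment, is at most $\eta$.
\item[(ii)] If $Q\eta<1$, then in every equilibrium $a$ almost surely pays at
most one unit voluntarily.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are trivial for $F=1$. Let $F\ge2$. If at least $k$ newcomers other
than $a$ forget in some round, only unpaid agents are prosecuted in it. This
fails with probability at most $\alpha(p,X,k)$, independently of the conditioning
in (i). A union bound gives (i).

For (ii), let $a$ deviate by replacing every positive payment by $1$ when he is
unpaid, and by $0$ otherwise. The two plays agree until the first round $\tau$ in
which his original total would exceed one. Given that this happens in round
$\tau$, his original cost is at least $2$, and by (i) his new expected cost is at
most $1+Q\eta<2$. So it happens with probability zero. \qed
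\end{proof}

The default experimental parameters of~\cite{SDL} are $F=T=4$, $Q=6$, $x=x_0=32$,
$k=2$ and $p=1/2$. They give $Q\eta=24\cdot2^{-26}$. In every equilibrium of that
game, nobody donates more than one of the four units. Small cohorts behave in the
opposite way.

\begin{lemma}\label{lem:full}
Let cohort $c$ have size $X$, where $Q\alpha(p,X,k)>F$. Let $E$ be the event that
the queue is empty when this cohort enters. In every equilibrium, almost surely
on $E$, all its members who are alert in round $c$ pay $F$.
\end{lemma}
\begin{proof}
Suppose not. Take the lexicographically least pair $(\mu,j)$ with $\mu<F$ for
which the following event $A$ has positive probability: $E$ occurs, and $a=(c,j)$
is alert and pays $\mu$ in round $c$. On $A$, almost surely every other alert
newcomer leaves or is sorted behind $a$. The number of other newcomers who forget
is $\Bin(X-1,p)$, independently of $A$. So the expected cost of $a$ given $A$ is
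at least $Q\alpha(p,X,k)>F$. He recognizes $E$ from $t_a=0$ and $n_a=j$, and
gains by paying $F$ instead of $\mu$ there. \qed
\end{proof}

\subsection{Exact Equilibrium}

In this section observations are dated. The \emph{state} of an unpaid member of
cohort $c$ is $(z,n)$. Here $z$ lists the numbers of unpaid agents in the older
cohorts, and $n$ is his rank among the unpaid members of his own cohort.

\begin{definition}[Critical strategy]
In round $\tau$, an unpaid member of cohort $c$ in state $(z,n)$ pays one unit if
$n\le N_\tau(z)$ and nothing otherwise. An agent who is not unpaid pays nothing.
\end{definition}

We define the thresholds $N_\tau(z)$ by induction on $c$, omitting $c$ from the
notation. Let $K$ be the part of the capacity $k$ that is not used on unpaid
agents of older cohorts in round $\tau$, and let $z'$ be the next value of $z$.
If the older cohorts use their thresholds, $\tau$ and $z$ determine the law of
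$(z',K)$. Let $e=\min\{c+T-1,w\}$ be the last round of the cohort. Put
$U_\tau(z,n)=Q-1$ for $n\le0$ and all $\tau$, and $U_{e+1}(z,n)=-1$ for $n\ge1$.
For $\tau=e,\dots,c$ and $n\ge1$, put
\begin{equation}\label{eq:rec}
\begin{aligned}
W_\tau(z,n,\ell)&=\E\,U_{\tau+1}\bigl(z',\,n-K-\Bin(\ell,1-p)\bigr),\\
N_\tau(z)&=\min\{n\ge1: W_\tau(z,n,n-1)\le0\}-1,\\
D_\tau(z,n)&=W_\tau\bigl(z,n,\min\{n-1,N_\tau(z)\}\bigr),\\
U_\tau(z,n)&=\min\{D_\tau(z,n),\,pD_\tau(z,n)\},
\end{aligned}
\end{equation}
where the binomial variable is independent of $(z',K)$. Informally, $1+U$ is the
cost of an unpaid agent, $1+D$ is his cost if he does not pay now, and a rank
$n\le0$ stands for prosecution. We call $Q$ \emph{regular} if $D_\tau(z,n)\neq0$
in all states allowed by the cohort sizes.

\begin{lemma}\label{lem:mono}
The thresholds are finite, $D_\tau(z,n)>0$ exactly when $n\le N_\tau(z)$, and
$D_\tau(z,n)=-1$ for large $n$. When the other parameters are fixed, all but
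finitely many $Q$ are regular.
\end{lemma}
\begin{proof}
We show by backward induction that $U_\tau(z,\cdot)$ is nonincreasing, takes
values in $[-1,Q-1]$, and is eventually $-1$. Since $z'$ has finitely many
values,
\[
W_\tau(z,n,n-1)=\E\,U_{\tau+1}(z',1+\Bin(n-1,p)-K)\longrightarrow-1,
\]
so $N_\tau(z)$ is finite. Raising $n$ by one adds either $1$ or a Bernoulli
variable to the next rank in the definition of $D_\tau$. Hence $D_\tau(z,\cdot)$
is nonincreasing, and it changes sign as claimed. The next rank is at least
$n-k-N_\tau(z)$, so $D_\tau(z,n)$ is eventually $-1$. The properties of $U_\tau$
follow.

Truncated at the cohort sizes, there are finitely many systems of thresholds. Fix
one system and one state. Then
$D=Q\,\P[\text{prosecuted while unpaid}]+\P[\text{pays}]-1$, and neither
probability depends on $Q$. Since the agent may always forget,
$\P[\text{pays}]<1$. Thus $D$ vanishes for at most one $Q$. \qed
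\end{proof}

\begin{theorem}[Exact equilibrium of Queue]\label{thm:exact}
There is $x^*=x^*(Q,T,k,p)$ with the following property. Let observations be
dated, and let $F=1$ or $\min\{x,x_0\}\ge x^*$. Then the critical strategy is an
equilibrium. If $Q$ is regular, then in every equilibrium all agents take the
critical action almost surely.
\end{theorem}
\begin{proof}
\emph{Choice of $x^*$.} Run \eqref{eq:rec} without $z$, for each deterministic
sequence of capacities $K$ of length at most $T$ and of the form
\begin{equation}\label{eq:lists}
(k,\dots,k),\qquad(0,\dots,0,k),\qquad(0,\dots,0).
\end{equation}
Let $N^*$ be the largest threshold and $\gamma\in(0,1]$ the least nonzero value
of $|D|$ that occur. Choose $x^*>T(N^*+k)$ with $QT\alpha(p,x^*,k)<\gamma$.

Suppose that $x,x_0\ge x^*$ and at most one agent departs from the critical
strategy. We claim that each cohort faces one of the sequences \eqref{eq:lists},
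and has at least $k$ unpaid members other than the deviator at every prosecution
during its stay. The first cohort faces $(k,\dots,k)$. A cohort facing a sequence
in \eqref{eq:lists} has thresholds at most $N^*$. Apart from the deviator it
loses at most $N^*+k$ unpaid members per round, which gives the second assertion.
The next cohort therefore has $K=0$ until its predecessor leaves, and $K=k$ in
its $T$th round if that round is played. The claim follows by induction.

\emph{Existence.} Fix $a$ in cohort $c$. Nothing before the payments of round $c$
depends on $a$. Afterwards an unpaid senior of $a$ is preceded only by unpaid
seniors of $a$. So what these agents observe and do while unpaid does not depend
on the strategy of $a$.

Let all others play the critical strategy. After paying one unit, $a$ is safe: he
leaves if $F=1$, and otherwise he stands behind $k$ unpaid agents by the claim.
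Larger payments are therefore useless. While he is unpaid in state $(z,n)$,
exactly $\min\{n-1,N_\tau(z)\}$ seniors in his cohort try to pay. He thus faces a
Markov decision problem with Bellman equation \eqref{eq:rec}: trying to pay costs
$1+pD$, and not trying costs $1+D$. By Lemma~\ref{lem:mono} the critical action
is optimal.

\emph{Uniqueness.} Take an equilibrium and use induction on seniority. Assume
that the seniors of $a$ take the critical action almost surely. As shown above,
while unpaid they still do so if $a$ deviates. Consider a pure strategy in the
support of the strategy of $a$. It is a best response, and by
Lemma~\ref{lem:token} it almost surely pays at most one unit. Redefine it to be
critical at all observations of probability zero, which changes nothing.

Suppose it is not critical, and take an observation where it differs, in the
latest possible round. There $a$ is unpaid. Given this observation and that $a$
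is alert, Lemma~\ref{lem:token}(i) shows that paying one unit has expected cost
in $[1,1+Q\eta]$, and paying nothing has expected cost in $[1+D,1+D+Q\eta]$. If
$F=1$, then $\eta=0<|D|$. Otherwise the claim gives $|D|\ge\gamma>Q\eta$. In both
cases switching to the critical action is a strict improvement, a contradiction.
\qed
\end{proof}

Some condition on $Q$ is needed even in $w$-Fines: for $w=k=1$, $p=1/2$ and
$Q=2$, the second agent is indifferent.

\subsubsection{Critical Positions of $w$-Fines}
Here $z$ is empty and $K=k$. Write $N_s$ for the threshold with $s$ rounds left.
Then $N_s+1$ is the critical position $r^{s,1}$ of~\cite{SDL}, with their
continuation payment taken conditionally on surviving the round.

\begin{theorem}\label{thm:growth}
In $w$-Fines, for all $k,s\ge1$ and with constants depending only on $p$ and $Q$,
\[
N_s=k\sum_{t=1}^sp^{-t}+O(\sqrt k\,p^{-s})
\qquad\text{and}\qquad N_s=\Theta(kp^{-s}).
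\]
For each fixed $k$, the sequence $p^sN_s$ has a finite positive limit.
\end{theorem}
The proof is given in Appendix~\ref{app}.

\subsection{Closed Form}\label{sec:closed}

With standard observations, an agent's position mixes his own cohort with older
ones, and \eqref{eq:rec} no longer describes his information. We instead use
deviations that need almost no information. From now on, constants depend only on
$F,Q,T,p$. Put $q=p^T$, $M=k/q$ and $y=\min\{x,\lfloor M\rfloor\}$.

Fix an equilibrium. Let $H_a$ be the event that $a$ is prosecuted when he alone
switches to never paying, and let $h_a=\P[H_a]$. This event is independent of the
coins of $a$. Whenever $a$ pays nothing voluntarily in the equilibrium play, the
two plays coincide.

\begin{lemma}\label{lem:never}
The expected cost of $a$ is at most $Qh_a$, and he is prosecuted with probability
at least $qh_a$. In particular, $\sum_ah_a\le Mw$.
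\end{lemma}
\begin{proof}
The first claim is the equilibrium condition for never paying. With probability
at least $qh_a$, the event $H_a$ occurs and $a$ forgets in all his rounds. Then
he is prosecuted. There are at most $kw$ prosecutions. \qed
\end{proof}

We say that $a$ \emph{skips} if he is still present in his first alert round and
pays nothing in it. Put $\kappa=Qp^{1-T}/(Q-1)$, and let $\eta$ be as in
Lemma~\ref{lem:token}.

\begin{lemma}\label{lem:skip}
$\P[a\text{ skips}]\le\kappa(1-h_a+\eta)$.
\end{lemma}
\begin{proof}
Let $A$ be the event that $a$ is present in his first alert round. Neither $A$
nor his cost outside $A$ depends on his strategy. If he pays one unit at the
first opportunity and nothing later, $A$ contributes at most $\P[A]+Q\eta$ to his
expected cost.

Let $A_0\subseteq A$ be the event that he nevertheless makes no voluntary payment
in equilibrium. His cost is at least $1$ on $A\setminus A_0$ and equals $Q$ on
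$A_0\cap H_a$. So $A$ contributes at least
$\P[A]-(1-h_a)+(Q-1)\P[A_0\cap H_a]$. Comparing the two bounds,
\[
\P[A_0]\le 1-h_a+\frac{1-h_a+Q\eta}{Q-1}=\frac{Q}{Q-1}(1-h_a+\eta).
\]
After skipping, $a$ forgets in all later rounds with probability at least
$p^{T-1}$. Hence $\P[A_0]\ge p^{T-1}\P[a\text{ skips}]$. \qed
\end{proof}

Thus an agent who is unlikely to escape rarely skips. Conversely, he is unlikely
to escape if his seniors rarely skip. The next lemma controls the error along
this chain. Put $L=2\kappa/q^2$, so that $L\ge1$.

\begin{lemma}\label{lem:chain}
Let $2\le c\le w-T+1$, and take $X=x$ in Lemma~\ref{lem:token}. If
$\eta\le M^{-(L+1)/2}$, then $\sum_{j\le y}(1-h_{(c,j)}+\eta)=O(\sqrt k)$.
\end{lemma}
\begin{proof}
Write $b_j=1-h_{(c,j)}+\eta$, $B_j=b_1+\dots+b_j$ and $d_j=M-j$. Let
$j\le J:=\min\{x,\lfloor M-\sqrt M\rfloor\}$. Among the first $j-1$ members of
the cohort, let $Z$ count those who forget in all $T$ rounds and $Y$ those who
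skip. Then $Z\sim\Bin(j-1,q)$, so $\E Z\le k-qd_j$. Lemma~\ref{lem:skip} gives
$\E Y\le\kappa B_{j-1}$.

With probability $q(1-h_{(c,j)})$, agent $(c,j)$ forgets in all $T$ rounds and is
not prosecuted. In his last round all older cohorts have left, so $k$ unpaid
seniors from his own cohort are prosecuted instead. Each of them has always
forgotten or has skipped. Thus $Z+Y\ge k$, which forces $Z-\E Z\ge qd_j/2$ or
$Y\ge qd_j/2$. The Hoeffding and Markov inequalities give
\[
B_j\le\Bigl(1+\frac L{d_j}\Bigr)B_{j-1}+\eta+q^{-1}e^{-q^2d_j^2/(2M)}.
\]
Now $1+L/d_j\le(1+1/d_j)^L=(d_{j-1}/d_j)^L$. These factors telescope, and
$d_J\ge\sqrt M$, so
\[
B_J\le\sum_{i\le J}\Bigl(\frac{d_i}{\sqrt M}\Bigr)^L
\Bigl(\eta+q^{-1}e^{-q^2d_i^2/(2M)}\Bigr).
\]
The terms with $\eta$ sum to at most $\eta M^{1+L/2}\le\sqrt M$. The others
sample the unimodal integrable function $q^{-1}u^Le^{-q^2u^2/2}$ at points
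$1/\sqrt M$ apart, so they sum to $O(\sqrt M)$. Finally, $y-J\le\sqrt M+1$ and
every $b_j\le2$. \qed
\end{proof}

We can now solve the game in its original form.

\begin{theorem}[Equilibria of Queue]\label{thm:main}
Fix $F,Q,T,p$. There is a constant $C$ such that the following holds for all
$k,w,x,x_0\ge1$. Suppose that one of these cases applies:
\begin{enumerate}
\item[(a)] $F=1$, or $px\ge k+C\sqrt{k\ln(2k)}$. Then put $f=1$.
\item[(b)] $x_0\le x$ and $px\le k-C\sqrt{k\ln(2kw)}$. Then put $f=F$.
\end{enumerate}
With $y=\min\{x,\lfloor kp^{-T}\rfloor\}$, every equilibrium has revenue
\begin{equation}\label{eq:main}
R=fy+(Q-f)\min\{px,k\}+O(\sqrt k+k/w).
\end{equation}
In expectation, all but $O(w\sqrt k+k)$ agents act as follows: the first $y$
members of each cohort pay $f$ at their first opportunity, and no other voluntary
payment is made.
\end{theorem}
\begin{proof}
\emph{Case (a).} If $F\ge2$ and $C\ge3$, then $p(x-1)\ge k+\delta$ with
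$\delta=\frac C2\sqrt{k\ln(2k)}$. The Chernoff bound gives
\[
\alpha(p,x,k)\le e^{-\delta^2/(2(k+\delta))}
\le e^{-\min\{\delta^2/(4k),\,\delta/4\}}\le(2k)^{-C/8}.
\]
For large $C$ we therefore have $Q\eta<1$ and $\eta\le M^{-(L+1)/2}$ in all
cohorts $c\ge2$. If $F=1$, both hold because $\eta=0$.

Call the first $y$ members of cohorts $2,\dots,w-T+1$ \emph{main} agents. There
are $wy-O(k)$ of them. We claim that
\begin{equation}\label{eq:rest}
\sum_{a\text{ not main}}h_a=O(w\sqrt k+k).
\end{equation}
If $y=\lfloor M\rfloor$, Lemma~\ref{lem:chain} shows that the main agents
contribute $Mw-O(w\sqrt k+k)$ to $\sum_a h_a$. The whole sum is at most $Mw$ by
Lemma~\ref{lem:never}, and \eqref{eq:rest} follows. Otherwise $y=x<M$, and only
the first cohort and the last $T-1$ cohorts contain agents who are not main. The
first cohort suffers at most $kT$ prosecutions, so it contributes at most $kT/q$
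by Lemma~\ref{lem:never}. The others have at most $TM$ members. This proves
\eqref{eq:rest}.

By Lemma~\ref{lem:never}, the agents who are not main have total expected cost
$O(w\sqrt k+k)$. The same bound holds for the expected number of them who pay
anything or are prosecuted. Main agents pay at most one unit voluntarily, by
Lemma~\ref{lem:token}. In expectation $O(w\sqrt k)$ of them skip, by
Lemmas~\ref{lem:skip} and~\ref{lem:chain}. This proves the claim about behaviour.

The cost of a main agent is $Q$ if he is prosecuted and $1$ if he is not, with
two exceptions. He may escape without paying, which has probability at most
$1-h_a$. He may be prosecuted after paying, which has probability at most $\eta$.
Each exception changes his cost by one. If $P$ is the expected number of
prosecuted main agents, Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:count}
wR=wy+(Q-1)P+O(w\sqrt k+k).
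\end{equation}
Clearly $P\le kw$. A prosecuted main agent forgot in his first round, skipped, or
was prosecuted after paying, so also $P\le pxw+O(w\sqrt k)$. Conversely, in each
round after the first, the forgetful newcomers guarantee at least
$\min\{k,\Bin(x,p)\}$ prosecutions. Moreover,
\[
\E\min\{k,\Bin(x,p)\}\ge\min\{px,k\}-\sqrt k-1.
\]
For $px\le k$ this holds because the variance is at most $k$, and for $px>k$ it
follows by comparison with $x=\lfloor k/p\rfloor$. Subtracting the prosecutions
of agents who are not main, we get $P=w\min\{px,k\}+O(w\sqrt k+k)$. Now
\eqref{eq:count} gives \eqref{eq:main}.

\emph{Case (b).} Here $y=x\le k/p$, and Hoeffding's inequality gives
\[
\P[\Bin(x,p)\ge k]\le(2kw)^{-2pC^2}.
\]
For large $C$ this is less than both $1-F/Q$ and $1/(kw^2)$. So
Lemma~\ref{lem:full} applies to every cohort. Also, with probability at least
$1-1/(kw)$, fewer than $k$ newcomers forget in each round. On this event, by
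induction over the rounds, every alert newcomer pays $F$, every forgetful one is
prosecuted, and the queue empties. There are $O(kw)$ agents, each with cost at
most $2F+Q$, so the complementary event contributes $O(1)$ to all expectations.
Hence
\[
wR=\bigl(x_0+(w-1)x\bigr)\bigl(F+p(Q-F)\bigr)+O(1),
\]
and both claims follow. \qed
\end{proof}

\subsection{Avalanche Effect and Division Problem}

\begin{corollary}\label{cor:jump}
Let $\lambda>0$, $x_0=x=\lfloor\lambda k\rfloor$ and $w=k\to\infty$. Along any
sequence of equilibria,
\[
\frac Rk\longrightarrow
\begin{cases}
\lambda\bigl(F+p(Q-F)\bigr)&\text{if }\lambda<1/p,\\
\min\{\lambda,p^{-T}\}+Q-1&\text{if }\lambda>1/p.
\end{cases}
\]
\end{corollary}
\begin{proof}
For large $k$, case (b) or case (a) of Theorem~\ref{thm:main} applies,
respectively. \qed
\end{proof}

The limit drops by $(F-1)(1/p-1)$ at $\lambda=1/p$. So for every $F\ge2$ the
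second form of the avalanche effect fails when $k$ and $w$ are large. Donations
are the cause. Forbidding them gives, in units of $F$, Queue with fine $1$ and
penalty $Q/F$. For $\lambda>1/p$ the limit then becomes
$F(\min\{\lambda,p^{-T}\}-1)+Q$, so the voluntary payments are multiplied by $F$.

\subsubsection{Division Problem}
Let $\hat k=kT$ and $\hat x=xT$ be the capacity and the inflow per $T$ rounds.
Fix $T$, the probability $p$ per round, and the ratio $\hat x/\hat k>1/p$. As
$k,w\to\infty$, Theorem~\ref{thm:main} gives
\[
TR=(Q-1)\hat k+\min\{\hat x,\hat kp^{-T}\}+o(\hat k).
\]
The leading term is nondecreasing in $T$, and is maximal exactly when
$T\ge\ln(\hat x/\hat k)/\ln(1/p)$. It is homogeneous in $(\hat x,\hat k)$, so
splitting the queue into a fixed number of equal groups does not change it.

In $w$-Fines with $x_0\ge\sum_{s\le w}(N_s+k)$, the critical strategy collects
$wkQ+(1-p)\sum_{s\le w}N_s$ in expectation. By Theorem~\ref{thm:growth}, a single
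round with capacity $wk$ collects at most $wkQ+O(wk)$. The advantage of $w$
rounds is thus $\Theta(kp^{-w})$ once $w$ exceeds a constant depending on $p$ and
$Q$. The guarantee in~\cite[Theorem~5]{SDL} is of order $kw^2$ and assumes
$Q\gg F$.

\subsubsection{Other Mechanisms}
Keep the agents, their coins and their possible payments. Let the authority use
any rule that prosecutes at most $k$ agents per round, each at most once, at cost
$Q$, and within $T$ rounds counted from his entry. Its decisions and
announcements may be random and may depend on all payments so far. It cannot
distinguish forgetting from refusing. We call such a rule a \emph{mechanism}.

\begin{theorem}\label{thm:opt}
Every equilibrium of every mechanism has $R\le Qkp^{-T}$. If
$0<\varepsilon<Q/F-1$ and $x\ge Qkp^{-T}/F$, there is a mechanism all of whose
equilibria satisfy
\[
R\ge\frac{Qkp^{-T}}{1+\varepsilon}-O(\sqrt k+k/w),
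\]
where the constant may also depend on $\varepsilon$.
\end{theorem}
\begin{proof}
The proof of Lemma~\ref{lem:never} applies to any mechanism and gives
$wR\le Q\sum_ah_a\le QMw$.

For the second claim, put $\theta=(1+\varepsilon)F/Q$ and
$k'=\lfloor k/\theta\rfloor\ge k$. Run Queue without donations, but remove the
first $k'$ unpaid agents in each round. Choose $k$ of these $k'$ places uniformly
and secretly. Prosecute each chosen occupant with probability $\theta k'/k\le1$,
and pardon all other removed agents. A removed agent has expected cost
$\theta Q=(1+\varepsilon)F$. In units of $F$, this is Queue with fine $1$,
penalty $1+\varepsilon$ and capacity $k'$. Since $x\ge k'p^{-T}$,
Theorem~\ref{thm:main} gives $R\ge Fk'p^{-T}-O(\sqrt k+k/w)$. \qed
\end{proof}

\section{Conclusion}

We extended the solution of $w$-Fines to queues with arrivals, individual
deadlines and donations. The solution is exact under the hypotheses of
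Theorem~\ref{thm:exact}, and asymptotic under those of Theorem~\ref{thm:main}. In
a crowded queue, the number of paying offenders grows exponentially with the
number of sortings until nearly all of them try to pay. The option to donate,
however, lowers their payment to a single unit.

\medskip
\noindent{\it Future work:} For $F\ge2$, our closed form does not cover the
window around $px=k$, or the case $px<k$ with $x_0>x$. An exact description of
the equilibria with arrivals and standard observations also remains open.

\appendix
\section{Proof of Theorem~\ref{thm:growth}}\label{app}

Index $U$, $W$ and $D$ by the number $s$ of rounds left, so that
$W_s(n,n-1)=\E\,U_{s-1}(1+\Bin(n-1,p)-k)$. Put $\Lambda_s=k\sum_{t=1}^sp^{-t}$.
Constants here depend only on $p$ and $Q$.

\begin{lemma}\label{lem:seed}
$N_s\ge ks$, and $U_s(n)\ge p(Q-1)/n$ for $1\le n\le ks$.
\end{lemma}
\begin{proof}
A rank falls by at least $k$ per round. By induction on $s$, we get $U_s(n)>0$
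for $n\le ks$, and $N_s\ge ks$. So an agent of rank $n\le ks$ cannot escape, and
he and his seniors try to pay in every round. Hence $U_s(n)$ is $Q-1$ times the
probability that he is prosecuted.

Extend the coins indefinitely, and let $G_i$ be the first alert round of the
$i$th agent. Put $G=\max_{i<n}G_i$, with $G=1$ if $n=1$. If $G_n>G$, the agent is
prosecuted by round $G$. The $G_i$ are independent and geometric, so
$\P[G_n>G]=p\,\P[G_n\ge G]\ge p/n$ by symmetry. \qed
\end{proof}

\begin{lemma}\label{lem:step}
Let $s\ge0$, $I\ge0$ and $0<u\le Q-1$. Suppose that $U_s(n)\ge u$ for all
integers $n\le I$, and put $A=I+k/(1-p)$. Then for all $i\ge1$,
\[
p^iN_{s+i}\ge I+p^i\Lambda_i-O\bigl(\sqrt{A\ln(2Q/u)}\bigr).
\]
\end{lemma}
\begin{proof}
Put $I_0=I$ and
\[
u_i=u(p/2)^i,\qquad t_i=\sqrt{\tfrac12p^{-i-1}A\ln(2Q/u_i)},\qquad
pI_{i+1}=I_i+k-1-t_i.
\]
Then $p^iI_i=I+\sum_{m<i}p^m(k-1-t_m)\le A$. We show by induction that
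$U_{s+i}(n)\ge u_i$ for $n\le I_i$. This is clear for $n\le0$. For
$1\le n\le I_{i+1}$, Hoeffding's inequality gives
\[
\P[1+\Bin(n-1,p)-k>I_i]\le e^{-2t_i^2/I_{i+1}}\le\frac{u_i}{2Q}.
\]
As $U\ge-1$ and $u_i+1\le Q$, it follows that $W_{s+i+1}(n,n-1)\ge u_i/2>0$ for
all these $n$. Hence $N_{s+i+1}\ge\lfloor I_{i+1}\rfloor$ and
$U_{s+i+1}(n)\ge pu_i/2=u_{i+1}$, completing the induction. The lemma follows
from $\sum_{m<i}p^mk=p^i\Lambda_i$ and
$\sum_{m\ge0}p^m(1+t_m)=O(\sqrt{A\ln(2Q/u)})$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:growth}]
Lemma~\ref{lem:step}, started at $s=0$ with $I=0$ and $u=Q-1$, gives
\begin{equation}\label{eq:low}
N_s\ge\Lambda_s-O(\sqrt k\,p^{-s})\qquad(s\ge1).
\end{equation}
By Lemma~\ref{lem:seed} we may also start it at any $s_0\ge1$, with $I=ks_0$ and
$u=p(Q-1)/I$. For fixed $k$ and large $s_0$, the error $O(\sqrt{I\ln I})$ is less
than $I/2$. So $\inf_sp^sN_s>0$ for each $k$.

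For the upper bound put $S_s=N_1+\dots+N_s$. Since $D_s(N_s)>0$, never paying
costs an agent of rank $N_s$ more than $1$. He is then prosecuted with
probability more than $1/Q$. With $i$ rounds left, at most $N_i$ agents try to
pay. So the total fall of his rank is stochastically at most $ks+\Bin(S_s,1-p)$,
and Chebyshev's inequality gives
\[
N_s\le ks+(1-p)S_s+\sqrt{QS_s}.
\]
Substitute $N_s=S_s-S_{s-1}$ and $v_s=p^sS_s$, with $v_0=0$, to obtain
\begin{equation}\label{eq:v}
v_s\le v_{s-1}+ksp^{s-1}+p^{s/2-1}\sqrt{Qv_s}.
\end{equation}
Summing shows that $V=\max_{i\le s}v_i$ satisfies $V\le k/(1-p)^2+O(\sqrt V)$, so
$V=O(k)$. Summing again gives
\[
v_s\le k\sum_{i\le s}ip^{i-1}+O(\sqrt k)
=p^s\sum_{i\le s}\Lambda_i+O(\sqrt k).
\]
Divide by $p^s$ and subtract \eqref{eq:low} for $N_1,\dots,N_{s-1}$. This yields
$N_s\le\Lambda_s+O(\sqrt k\,p^{-s})$, which proves the first formula.

That formula gives $N_s=\Theta(kp^{-s})$ for all $k$ above a constant. For the
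finitely many other $k$, use $\inf_sp^sN_s>0$. Finally, by \eqref{eq:v} the
positive increments of the nonnegative sequence $v_s$ are summable, so $v_s$
converges. Hence $p^sN_s=v_s-pv_{s-1}$ converges too, and its limit is positive.
\qed
\end{proof}

\end{document}
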